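# Conflict edges on alternating cycles and the complexity of minimum cost perfect matching with conflict pairs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching problem; Conflict pairs; Conflict graph; Complexity classification; Delta-matroid

## Abstract

Öncan, Zhang and Punnen sought solvable cases of the minimum cost perfect matching problem with conflict pair constraints (MCPMPC) among graphs that split into independently matched parts, each with one specified edge that may have conflicts. We determine how far this restriction can be relaxed. Call the largest number of specified edges on an alternating cycle the *width*. We classify the MCPMPC for every class of graphs with specified edges that is closed under disjoint union, paired with every hereditary class of conflict graphs.

At width one the problem is equivalent to maximum weight independent set on the conflict class. At width two it is strongly NP-hard if the conflict class contains all disjoint unions of three-node paths. Otherwise it has a randomized pseudo-polynomial algorithm and, for nonnegative costs, a randomized fully polynomial approximation scheme. At width three or more it is strongly NP-hard if the conflict class contains all disjoint unions of edges, and polynomial otherwise. The main tool is a quadratic identity for perfect matchings that holds in characteristic two exactly when the width is at most two.

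## 1. Introduction

A perfect matching of minimum cost can be found in polynomial time. In the MCPMPC, certain pairs of edges of the graph $G$ are in conflict, and a feasible perfect matching contains no such pair. The pairs are the edges of a *conflict graph* $\hat G$.

Darmann et al. [2] proved that the problem is strongly NP-hard when $\hat G$ consists of disjoint edges. Öncan, Zhang and Punnen [1] proved that it is NP-hard when $G$ consists of disjoint 4-cycles. They therefore restricted both graphs. Their property (P1) requires every perfect matching to split into perfect matchings of fixed subgraphs $G_i$. Their property (P2) confines the conflicts to one specified edge in each $G_i$. Later work gave a solvable class of the assignment problem with conflicts [3] and parameterized algorithms for conflict-free matchings [4].

We ask how far (P1) and (P2) can be weakened. The answer depends on the largest number of specified edges on an alternating cycle, which we call the width. Write $rK_2$ for $r$ disjoint edges and $rP_3$ for $r$ disjoint three-node paths. For inputs closed under disjoint union and a hereditary class $\mathcal H$ of conflict graphs, we prove the following.

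| Width | Complexity |
|---|---|
| 1 | Equivalent to maximum weight independent set (MWIS) on $\mathcal H$ |
| 2 | Randomized pseudo-polynomial if some $rP_3\notin\mathcal H$; otherwise strongly NP-hard |
| 3 or more | Polynomial if some $rK_2\notin\mathcal H$; otherwise strongly NP-hard |

The first row is the setting of [1]. The second row extends it to graphs that need not decompose at all, and may have arbitrarily many specified edges in one component. The third row shows that the extension stops there: copies of *any* single graph of width at least three already give the hardness of [2].

The threshold between two and three is related to the exchange axiom for delta-matroids. That axiom governs constraint problems in which every variable occurs twice [5,6], and a valuated form is used in [7]. Algorithms for implicitly given delta-matroids use a matrix representation [8,9]. Such a representation is classical for the *node sets* covered by matchings. Our main technical result, Theorem 3, yields one for the sets of specified *edges* used by perfect matchings when the width is at most two.

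We combine this with three known tools: the Wick relations for Pfaffians [10], random substitution and interpolation [11], and the covering of independent sets by unions of cliques due to Lozin and Mosca and to Lozin, as proved in [12].

Section 2 gives the definitions and lower bounds. Section 3 treats the solvable cases, Section 4 states the classification, and Section 5 contains concluding remarks.

## 2. Complexity results

A *specified graph* is a pair $(G,S)$, where $G=(V,E)$ is a simple graph with a perfect matching, $|V|=n$, and $S\subseteq E$. An instance on $(G,S)$ consists of integer costs $c_e$ and a conflict graph $\hat G$ with node set $\hat V\subseteq S$. The *trace* of a perfect matching $M$ is $M\cap S$.

A cycle is *alternating* if it is the symmetric difference of two perfect matchings. Every cycle $C$ of $M\triangle M'$ is alternating, since $M\triangle C$ is a perfect matching. The *width* is

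$$w(G,S)=\max\{|C\cap S| : C \text{ is an alternating cycle}\},$$

or $0$ if there is no such cycle. Shrinking $S$ cannot increase the width, and neither can deleting edges of $G$.

To compare this with (P1) and (P2), delete the edges that lie in no perfect matching. By Little's theorem [13], any two edges of a remaining component lie on a common alternating cycle. So the width is at most one exactly when each remaining component has at most one specified edge.

**Theorem 1.** *Fix any specified graph $(B,T)$, and consider the MCPMPC on disjoint unions of copies of $(B,T)$.*

*(a) If $w(B,T)\ge1$, then MWIS on any graph $H$ reduces in polynomial time to an instance with conflict graph $H$.*

*(b) If $w(B,T)\ge2$, the problem is strongly NP-hard when every component of $\hat G$ is $K_2$ or $P_3$.*

*(c) If $w(B,T)\ge3$, the problem is strongly NP-hard when every component of $\hat G$ is $K_2$.*

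*In (b) and (c) the costs can be taken nonnegative, and approximation within $1+\varepsilon_0$ is NP-hard for an absolute constant $\varepsilon_0>0$.*

**Proof.** Choose two perfect matchings of $B$ whose symmetric difference is a cycle $C$ with $w(B,T)$ specified edges. Their union contains no other perfect matching. Call them *on* and *off*, where the on matching contains at least half of $C\cap T$.

A *switch* is a copy of $B$ with cost $0$ on this union and a large cost $\Psi$ on all other edges. A solution of cost below $\Psi$ sets each switch on or off. Each edge of $C\cap T$ is an *on-edge* or an *off-edge*, according to the state that uses it. We can charge for the off state by placing a cost on one of its edges in $C$.

(a) Assume that the node weights are nonnegative integers. Take one switch for each node of $H$, and identify the node with an on-edge of that switch. Charge the weight of the node for the off state, and let $\Psi$ be the total weight plus one. The optimum is the minimum weight of a vertex cover of $H$.

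(b), (c) Let $\tau$ denote the vertex cover number. It is NP-hard to approximate $\tau(\Gamma_0)$ within some constant factor greater than one on graphs $\Gamma_0$ of maximum degree three [14]. Subdivide every edge of $\Gamma_0$ twice to obtain $\Gamma$. Subdividing an edge twice raises $\tau$ by one [15], so

$$\tau(\Gamma)=\tau(\Gamma_0)+|E(\Gamma_0)|\le4\tau(\Gamma_0).$$

Hence approximating $\tau(\Gamma)$ within some $1+\varepsilon_0$ is NP-hard. No two nodes of degree three are adjacent in $\Gamma$.

For each node of $\Gamma$ we build a gadget from switches numbered $0,1,\dots$. Switch $0$ is the *root*. In switch $j$, the symbols $e_j,e'_j,e''_j$ denote distinct on-edges and $f_j$ denotes an off-edge. Each gadget has a list of three *ports*.

| Edges available in $C\cap T$ | Switches | Internal conflicts | Ports |
|---|---|---|---|
| three on | 1 | none | $e_0,e'_0,e''_0$ |
| two on, one off | 2 | $\{e'_0,f_1\}$ | $e_0,e_1,e'_1$ |
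| two on | 1 | none | $e_0,e'_0,e'_0$ |
| one on, one off | 5 | $\{e_0,f_1\},\{e_0,f_2\},\{e_2,f_3\},\{e_2,f_4\}$ | $e_1,e_3,e_4$ |

For (c), one of the first two rows applies. For (b), one of the last two applies. Every row has the following properties.

1. Setting all switches on respects the internal conflicts. So does setting all switches off, and then no port is used.
2. If the internal conflicts are respected and the root is on, then every port is used.

Assign the edges at a node of degree $d$ to the first $d$ entries of its port list. For every edge of $\Gamma$, put its two ports in conflict. Let $\hat V$ consist of the edges that occur in conflicts.

In the first two rows every node of $\hat G$ has degree one. In the fourth row each gadget contributes two components $P_3$, and all other components are single edges. In the third row a port is used twice only at a node of degree three. The neighbours of that node have degree two, so this port is the centre of a component $P_3$. Thus $\hat G$ has the required form.

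Charge $1$ for the off state of each root, and put $\Psi=|V(\Gamma)|+1$. By property 2, the off roots of a feasible solution of cost below $\Psi$ form a vertex cover. Conversely, given a vertex cover, set its gadgets entirely off and all others entirely on. This is feasible by property 1. The optimum is therefore $\tau(\Gamma)$. All costs lie in $\{0,1,\Psi\}$. $\square$

A graph is *$F$-free* if it has no induced subgraph isomorphic to $F$.

**Corollary 1.** *Assume the exponential time hypothesis (ETH), in its randomized form if randomized algorithms are allowed.*

*(1) The problems in Theorem 1(b) and (c) cannot be solved in time $2^{o(n)}$.*

*(2) On copies of any fixed specified graph of positive width, instances with $rK_2$-free conflict graphs and costs $O(n)$ cannot be solved in time $f(r)n^{o(r)}$ for any computable $f$.*

**Proof.** (1) The construction has $O(|V(\Gamma_0)|)$ nodes. Under ETH, vertex cover on graphs of maximum degree three has no subexponential algorithm [16,17].

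(2) A graph whose nodes are partitioned into $r-1$ cliques is $rK_2$-free. Under ETH, one cannot decide in time $f(r)n^{o(r)}$ whether such a graph has an independent set of size $r-1$ [18, Chapter 14]. Apply Theorem 1(a) with unit weights. $\square$

## 3. Solvable cases

When solving an instance, we may shrink $S$ and assume that $S=\hat V$. We use the following known results.

**Lemma 1.** *Let $H$ be a graph with $s\ge2$ nodes.*

*(a) [19,20] If $H$ is $rK_2$-free, its maximal independent sets can be listed in time $s^{O(r)}$.*

*(b) [12, Lemma 8] If $H$ is $rP_3$-free, one can list in time $s^{O(r)}$ a family of node sets such that each member induces a disjoint union of cliques, and every independent set lies in some member.*

Both parts are applied in the same way. For each listed set $A$, delete the edges $S\setminus A$ from $G$. If a perfect matching remains, solve the resulting instance with conflict graph $\hat G[A]$. The best solution found is optimal for the original instance.

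### 3.1. Arbitrary width and width one

The next theorem is included for completeness. Part (a) is a standard use of Lemma 1, and part (b) is the setting of [1].

**Theorem 2.** *(a) If $\hat G$ is $rK_2$-free for a fixed $r$, the MCPMPC is polynomially solvable.*

*(b) If $w(G,S)\le1$, the MCPMPC reduces in polynomial time to MWIS on an induced subgraph of $\hat G$.*

**Proof.** (a) Each instance produced by Lemma 1(a) has no conflicts.

(b) Let $g(X)$ be the minimum cost of a perfect matching with trace $X$, or $\infty$ if there is none. Each value is computable in polynomial time. We write $X\triangle i$ for $X\triangle\{i\}$.

Suppose that $g(X)$ and $g(Y)$ are finite and $i\in X\triangle Y$. Take matchings attaining these values and exchange their edges along the cycle through $i$ in their symmetric difference. This gives

$$g(X\triangle i)+g(Y\triangle i)\le g(X)+g(Y).$$

The inequality also holds when its right side is infinite. Applying it to $X\triangle i$ and $Y\triangle i$ shows that it is an equality. For a fixed trace $X_0$, induction on $|Z|$ now gives

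$$g(X_0\triangle Z)-g(X_0)=\sum_{i\in Z}\bigl(g(X_0\triangle i)-g(X_0)\bigr).$$

So each specified edge is forced, forbidden, or available at its own additive price. If two forced edges conflict, the instance is infeasible. Otherwise remove from $\hat G$ the forced nodes, their neighbours and the forbidden nodes. What remains is MWIS with the negated prices as weights. $\square$

### 3.2. An identity that characterizes width two

At width two there need not be a decomposition into parts with few specified edges.

**Example.** Take two copies of an odd cycle, called rims, and join corresponding nodes by rungs. Let $S$ be the set of all rungs. This graph is connected, and every edge lies in a perfect matching.

Every perfect matching contains a rung. Deleting the ends of its rungs leaves the same paths in both rims, and a path has at most one perfect matching. Hence all perfect matchings, and so all alternating cycles, are invariant under exchanging the rims.

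An alternating cycle through a rung follows one rim to a second rung, and the mirror image of that path closes the cycle. The width is therefore two. The traces correspond to the matchings of one rim, so there are exponentially many.

To handle such graphs we work in characteristic two. Take a variable $y_e$ for each edge, write $y^M=\prod_{e\in M}y_e$, and define

$$p(X)=\sum_{M:\,M\cap S=X}y^M\ \in\ \mathrm{GF}(2)[y]\qquad(X\subseteq S),$$

where $M$ ranges over perfect matchings. For a function $f$ from the subsets of $S$ to a field of characteristic two, consider the identity

$$\sum_{i\in X\triangle Y}f(X\triangle i)\,f(Y\triangle i)=|X\triangle Y|\,f(X)\,f(Y)\qquad\text{for all }X,Y\subseteq S.\tag{1}$$

**Theorem 3.** *The function $p$ satisfies (1) if and only if $w(G,S)\le2$.*

**Proof.** Suppose that the width is at most two. Fix $X,Y$ and put $D=X\triangle Y$. Consider the triples $(i,M,M')$ in which $i\in D$ and the perfect matchings $M,M'$ have traces

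- $X\triangle i$ and $Y\triangle i$ (first kind), or
- $X$ and $Y$ (second kind).

The sum of $y^My^{M'}$ over all triples is the sum of the two sides of (1). We show that its terms cancel in pairs.

In both kinds $(M\triangle M')\cap S=D$. So $i$ lies on a unique cycle $C$ of $M\triangle M'$, and $C\cap S$ is either $\{i\}$ or $\{i,j\}$ with $j\in D\setminus\{i\}$. Define the partner of the triple as follows.

- If $C\cap S=\{i\}$, the partner is $(i,M\triangle C,M'\triangle C)$. It is of the other kind.
- If $C\cap S=\{i,j\}$ and the triple is of the first kind, the partner is $(j,M\triangle C,M'\triangle C)$. Its traces are $X\triangle j$ and $Y\triangle j$, so it is again of the first kind.
- If $C\cap S=\{i,j\}$ and the triple is of the second kind, the partner is $(j,M,M')$.

The partner determines the same cycle $C$. This map is therefore an involution without fixed points, and it preserves $y^My^{M'}$. This proves (1).

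Conversely, let $C=M\triangle M'$ be an alternating cycle with $|C\cap S|\ge3$, and let $A,A'$ be the traces of $M,M'$. Substitute $y_e=1$ on $M\cup M'$ and $y_e=0$ elsewhere. Then $p$ equals $1$ at $A$ and $A'$, and $0$ at all other sets.

Choose $j\in C\cap S$, and put $X=A\triangle j$ and $Y=A'\triangle j$. The term $i=j$ in (1) equals $1$. The set $X$ and the sets $X\triangle i$ with $i\ne j$ differ from $A$ in one or two elements, so none of them is $A$ or $A'$. All other terms on both sides vanish, and (1) fails. $\square$

We next show that (1) determines a function from quadratically many values. Let $Q$ be a graph with node weights $a_v$ and edge weights $b_{uv}$ in a field of characteristic two. Define

$$\Phi(Q)=\sum_{N}\ \prod_{uv\in N}b_{uv}\prod_{v\text{ not covered by }N}a_v,$$

where $N$ ranges over all matchings of $Q$, perfect or not. The next two lemmas are forms of standard facts about Pfaffians [8,10]. We prove the versions we need.

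**Lemma 2.** *Let $q$ be a function from the subsets of $S$ to a field of characteristic two, with $q(\emptyset)=1$. Put*

$$a_i=q(\{i\}),\qquad b_{ij}=q(\{i,j\})+a_ia_j.\tag{2}$$

*Let $h(Z)$ be the value of $\Phi$ on the complete graph on $Z$ with these weights. Then $q$ satisfies (1) if and only if $q=h$.*

**Proof.** Suppose that $q$ satisfies (1), and let $j\in Z$. Apply (1) to the pairs $(\{j\},Z-j)$ and $(\emptyset,Z-j)$:

$$q(Z)+\sum_{i\in Z-j}q(\{i,j\})\,q(Z-i-j)=|Z|\,a_j\,q(Z-j),$$

$$\sum_{i\in Z-j}a_i\,q(Z-i-j)=(|Z|-1)\,q(Z-j).$$

Adding $a_j$ times the second equation to the first gives

$$q(Z)=a_j\,q(Z-j)+\sum_{i\in Z-j}b_{ij}\,q(Z-i-j).$$

The function $h$ obeys the same recurrence, since $j$ is either uncovered or matched to some $i$. As $h(\emptyset)=1$, we get $q=h$.

For the converse, view $h(Z)$ as a sum over partitions of $Z$ into singletons and pairs. Fix $X,Y$, put $D=X\triangle Y$, and form triples $(i,N,N')$ as in Theorem 3. Here $N,N'$ are such partitions, and their ground sets take the place of the traces.

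The elements of $D$ are those that lie in exactly one of the two ground sets. Starting from the block containing $i$, follow blocks of $N$ and $N'$ alternately. This chain ends either with a singleton block or at a second element $j\in D$.

Move each block of the chain to the other partition. This preserves the product of the weights. It changes both ground sets by $\{i\}$ in the first case and by $\{i,j\}$ in the second. The pairing in Theorem 3 thus applies with the chain in place of $C$, and $h$ satisfies (1). $\square$

**Lemma 3.** *Over $\mathrm{GF}(2^s)$, the value $\Phi(Q)$ can be computed in time polynomial in $s$ and the size of $Q$.*

**Proof.** Form the symmetric matrix with diagonal entries $a_v^2$ and off-diagonal entries $b_{uv}$, taking zero for non-edges. In its determinant, the terms of a permutation and its inverse cancel unless the permutation is an involution. The remaining terms are the squares of the terms of $\Phi(Q)$. So the determinant is $\Phi(Q)^2$, and raising it to the power $2^{s-1}$ gives $\Phi(Q)$. $\square$

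In particular, each $p(X)$ can be evaluated at a given point in polynomial time. It is zero if $X$ is not a matching. Otherwise it equals $y^X\Phi(G_X)$, where $G_X$ is obtained by deleting the edges $S$ and the ends of $X$, and has node weights $0$ and edge weights $y_e$.

Now fix the trace $X_0$ of any perfect matching, feasible or not, and set

$$q(Z)=p(X_0\triangle Z)/p(X_0).$$

Identity (1) is unaffected by this translation and scaling. Define $a_i$, $b_{ij}$ and $h$ as in Lemma 2. Theorem 3 and Lemma 2 give

$$w(G,S)\le2\quad\Longleftrightarrow\quad p(X_0\triangle Z)=p(X_0)\,h(Z)\ \text{ for all }Z\subseteq S.\tag{3}$$

### 3.3. Algorithms for width two

**Theorem 4.** *Suppose that $w(G,S)\le2$ and $\hat G$ is $rP_3$-free.*

*(a) If $|c_e|\le W$ for all $e$, where $W\ge1$, the MCPMPC can be solved by a randomized algorithm in time $n^{O(r)}W^{O(1)}$.*

*(b) If the costs are nonnegative and encoded in binary, a randomized algorithm finds a $(1+\varepsilon)$-approximate solution of any feasible instance. Its running time is $n^{O(r)}$ times a polynomial in $1/\varepsilon$ and the input length.*

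*Each algorithm succeeds with probability at least $3/4$.*

**Proof.** (a) By Lemma 1(b), and since deleting edges does not increase the width, we may assume that $\hat G$ is a disjoint union of cliques on $S$. We first show how to evaluate

$$F(y)=\sum_{M\text{ feasible}}y^M.$$

Build a weighted graph $Q$ as follows.

- Start with the complete graph on $S$, weighted by (2).
- Add a node of weight $1$ for each component of $\hat G$. Write $\kappa(i)$ for the node of the component containing $i$.
- For $i\in X_0$, join $i$ to $\kappa(i)$.
- For $i\in S\setminus X_0$, add a node $i'$ of weight $0$ and join it to both $i$ and $\kappa(i)$.

All added edges have weight $1$. Call the edge $i\kappa(i)$ or $i'\kappa(i)$ the *link* of $i$.

Only matchings that cover every node $i'$ contribute to $\Phi(Q)$. For such a matching, let $Z$ be the set of nodes of $S$ that are not matched to a node outside $S$. If $i\in X_0$, its link is used exactly when $i\notin Z$. If $i\notin X_0$, its link is used exactly when $i\in Z$. Thus the links used are those of $X_0\triangle Z$.

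The set $Z$ determines all the added edges that are used. These edges form a matching exactly when $X_0\triangle Z$ meets each clique at most once. The rest is an arbitrary matching on $Z$, and summing over it gives $h(Z)$. By (3),

$$p(X_0)\,\Phi(Q)=\sum_{Z:\ X_0\triangle Z\text{ independent in }\hat G}p(X_0\triangle Z)=F(y).\tag{4}$$

All denominators in the weights of $Q$ are powers of $p(X_0)$. By Lemma 3, we can therefore evaluate $F$ in polynomial time at every point where $p(X_0)\ne0$.

Add $W$ to every edge cost, so that every perfect matching has cost between $0$ and $L=nW$. Take a field $\mathbb F$ of characteristic two with more than $2L$ elements. Choose independent uniform elements $\rho_e\in\mathbb F$ and substitute $y_e=\rho_et^{c_e}$. Both $F$ and $p(X_0)$ become polynomials in $t$ of degree at most $L$.

The coefficient of $t^k$ in $F$ is the sum of $\rho^M$ over the feasible matchings of cost $k$. Distinct matchings give distinct monomials. This coefficient is therefore a nonzero polynomial in $\rho$, of degree $n/2$, exactly when such a matching exists.

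Apply the Schwartz–Zippel lemma [21] to the coefficient at the optimal cost, if the instance is feasible, and to the value of $p(X_0)$ at $t=1$. With probability at least $1-n/|\mathbb F|$, neither vanishes. In that event $p(X_0)$ has at most $L$ roots, so among any $2L+1$ values of $t$ there are $L+1$ at which (4) evaluates $F$. Interpolate $F$. Its lowest exponent is the optimal cost, and it is zero if the instance is infeasible.

To obtain a matching, examine the edges in turn and delete an edge whenever the optimum survives its deletion. The width stays at most two, and the edges left at the end form an optimal matching. There are $n^{O(r)}$ calls in total. A field of size $n^{O(r)}W$ makes all of them correct with probability at least $3/4$.

(b) Try each edge cost $\gamma$ as the largest cost in an optimal matching, and delete all more expensive edges. If $\gamma=0$, apply (a) directly. Otherwise apply (a) to the costs $\lfloor c_en/(\varepsilon\gamma)\rfloor$, which are at most $n/\varepsilon$. For the correct $\gamma$, rounding loses at most

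$$\frac n2\cdot\frac{\varepsilon\gamma}{n}\le\varepsilon\cdot\mathrm{OPT}.$$

Return the cheapest feasible matching found. $\square$

Every $rK_2$-free graph is $rP_3$-free. Under the assumption of Corollary 1, the exponent $O(r)$ therefore cannot be replaced by $o(r)$.

The width condition can also be tested efficiently.

**Corollary 2.** *One can decide in randomized polynomial time whether $w(G,S)\le2$. In particular, one can so decide whether three given edges lie on a common alternating cycle.*

**Proof.** Assume $S\ne\emptyset$, and take a new variable $z_i$ for each $i\in S$. By (3), we must test whether

$$\sum_Z q(Z)z^Z=\sum_Z h(Z)z^Z.$$

The right side is $\Phi$ of the complete graph on $S$ with node weights $1+z_ia_i$ and edge weights $z_iz_jb_{ij}$. The left side is $z^{X_0}\Phi(G)/p(X_0)$, where $G$ has node weights $0$ and edge weights $y_e/z_e$ on $X_0$, $y_ez_e$ on $S\setminus X_0$, and $y_e$ elsewhere.

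Both sides can be evaluated wherever $p(X_0)$ and all $z_i$ are nonzero. After multiplication by $p(X_0)^{|S|}$, both are polynomials of degree at most $|S|(n/2+1)$. Evaluation at a random point of a sufficiently large field decides the identity with high probability. $\square$

If (P1) is kept and (P2) is relaxed to two edges per part, neither randomness nor a bound on the costs is needed.

**Theorem 5.** *Fix $r$. If every component of $G$ has at most two specified edges and $\hat G$ is $rP_3$-free, the MCPMPC with binary encoded costs is solvable in deterministic polynomial time.*

**Proof.** As before, assume that $\hat G$ is a disjoint union of cliques, and create a node $\kappa(\cdot)$ for each of them.

Consider a component of $G$ with specified edges $e,f$. Compute its minimum matching cost for each $(x_e,x_f)\in\{0,1\}^2$. Replace infinite values by a number $\Psi>2\sum_{d\in E}|c_d|$, so that an impossible pattern is never preferred to a feasible solution. Up to a constant, the four values have the form

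$$\alpha x_e+\beta x_f+\gamma x_ex_f.$$

Introduce two new nodes $u,v$ and the following edges, allowing parallel edges.

- If $\gamma\le0$, add $u\kappa(e)$ of cost $\alpha$, $v\kappa(f)$ of cost $\beta$, and $\kappa(e)\kappa(f)$ of cost $\alpha+\beta+\gamma$. These select $e$, $f$, and both, respectively. Omit the last edge if $\kappa(e)=\kappa(f)$.
- If $\gamma>0$, add $u\kappa(e)$ of cost $\alpha$, $u\kappa(f)$ of cost $\beta$, and $v\kappa(e)$ of cost $\alpha+\gamma$. These select $e$, $f$, and $e$, respectively.

In both cases, the cheapest matching in the gadget that selects a given conflict-free pattern costs $\alpha x_e+\beta x_f+\gamma x_ex_f$. A component with one specified edge needs only the edge $u\kappa(e)$. A component with none contributes a constant.

The gadgets share only the clique nodes. Covering each of these at most once is exactly the conflict condition. A minimum cost matching of the auxiliary graph, not required to be perfect, therefore solves the instance. $\square$

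## 4. The classification

Let $\mathcal G$ be a nonempty class of specified graphs closed under disjoint union, and let $w(\mathcal G)$ be the supremum of their widths. Let $\mathcal H$ be a *hereditary* class of graphs, that is, one closed under taking induced subgraphs.

**Theorem 6.** *Consider the MCPMPC with $(G,S)\in\mathcal G$ and $\hat G\in\mathcal H$.*

1. *If $w(\mathcal G)=0$, it is polynomially solvable.*
2. *If $w(\mathcal G)=1$, it is polynomially equivalent to MWIS on $\mathcal H$.*
3. *Let $w(\mathcal G)=2$. If some $rP_3\notin\mathcal H$, it has a randomized pseudo-polynomial algorithm and, for nonnegative costs, a randomized fully polynomial approximation scheme. Otherwise it is strongly NP-hard.*
4. *Let $3\le w(\mathcal G)\le\infty$. If some $rK_2\notin\mathcal H$, it is polynomially solvable. Otherwise it is strongly NP-hard.*

*In the hard cases of 3 and 4, there is no polynomial time approximation scheme for nonnegative costs unless P = NP.*

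**Proof.** At width zero all perfect matchings have the same trace, so either all are feasible or none is. Statement 2 follows from Theorems 1(a) and 2(b).

If $rP_3\notin\mathcal H$, heredity implies that every member of $\mathcal H$ is $rP_3$-free, and likewise for $rK_2$. Theorems 4 and 2(a) then give the algorithms in 3 and 4.

If $\mathcal H$ contains every $rP_3$, it contains every disjoint union of copies of $K_2$ and $P_3$. Theorem 1(b), applied to a member of $\mathcal G$ of width two, gives the hardness in 3. If $\mathcal H$ contains every $rK_2$, Theorem 1(c), applied to a member of width at least three, gives the hardness in 4. $\square$

## 5. Concluding remarks

Properties (P1) and (P2) of [1] allow one specified edge on each alternating cycle. For $rP_3$-free conflict graphs and polynomially bounded costs, a second edge can be allowed in randomized polynomial time, without any decomposition of $G$. A third cannot. Under the closure assumptions of Theorem 6, and unless P = NP, the only conflict classes that remain polynomially solvable are those already handled by listing maximal independent sets.

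At width two, our exact algorithm is randomized and pseudo-polynomial. We have a deterministic polynomial algorithm for binary costs only in the setting of Theorem 5. Whether one exists for all graphs of width two with $rP_3$-free conflict graphs remains open.
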